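# How slowly can a Laplacian quantum walk mix on a dense random network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time quantum walk on a network can be generated by its adjacency matrix or by its Laplacian. With the Laplacian, fluctuations of the degrees act as on-site disorder. We determine their effect on the time-averaged quantum mixing time of the Erdős–Rényi network $G(n,p)$, for fixed $0<p<1$, walks started at a node, and fixed $\ell^1$ precision below $1/3$. With probability tending to one, the largest mixing time over all starting nodes is $n^{5/4+o(1)}$. This time is reached at triples of nodes of equal degree. It is set by the smallest eigenvalue gap in the tails of the Laplacian spectrum, which we show to be $n^{-1/4+o(1)}$. We also treat every node $v$ whose degree is expected to be shared by $N_v\ge n^{\delta}$ nodes, for fixed $\delta>0$: its mixing time is $n^{1+o(1)}/N_v$.

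---

Continuous-time quantum walks were introduced with the graph Laplacian as their Hamiltonian [1], and both the Laplacian and the adjacency matrix are used in quantum algorithms [2]. The two choices agree on regular networks but can differ on irregular ones [3]. In either case the walk has a limiting distribution in the time-averaged sense, and the time needed to approach it is the *quantum mixing time* [4].

Chakraborty, Luh and Roland [5] bounded this time by $n^{3/2+o(1)}$ for the adjacency walk on a dense random network. Their bound treats all starting nodes alike. Such a network is almost regular, since its degrees differ by a vanishing fraction, so one might expect the Laplacian walk to treat its nodes alike too. In this letter we ask: *from which nodes does the Laplacian walk mix most slowly, and how slow is it?*

The Laplacian walk on random networks has been simulated [6], but we know of no earlier determination of its mixing time. More is known about its Hamiltonian. The limiting spectrum was found in Ref. [7], and Huang and Landon [8] proved a local law and universality in the bulk. The extreme eigenvalues of a Gaussian analogue are described in Ref. [9]. Simplicity of the spectrum, with quantitative gap bounds, is proved in Ref. [10].

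The slow nodes turn out to belong neither to the bulk nor to the extreme edge. They lie where degrees cease to be shared by many nodes. We obtain matching upper and lower bounds on the exponent of their mixing time.

*Mixing of Laplacian quantum walks:* Let $A$ be the adjacency matrix, $d_v$ the degree of node $v$, and $L=\mathrm{diag}(d_v)-A$. As in Ref. [5], the Hamiltonian is normalized, $\bar L=L/\|L\|$. Define

$$
P_T(v,f)=\frac1T\int_0^T|\langle f|e^{-it\bar L}|v\rangle|^2\,dt,\qquad
D_v(T)=\sum_f|P_T(v,f)-P_\infty(v,f)|,
$$

where $P_\infty=\lim_{T\to\infty}P_T$. The mixing time $T_{\rm mix}(v)$ is the least time beyond which $D_v(T)\le\epsilon$.

Throughout, $p\in(0,1)$ and $\epsilon\in(0,1/3)$ are fixed. Put $q=1-p$ and $\sigma=\sqrt{npq}$, let $\varphi$ be the standard Gaussian density, and set

$$
x_v=\frac{d_v-(n-1)p}{\sigma},\qquad N_v=\frac{n\varphi(x_v)}{\sigma}.
$$

Thus $N_v$ is asymptotically the expected number of nodes of degree $d_v$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

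*Mixing times on $G(n,p)$:* Our main result is the following.

**Theorem 1.** *With high probability,*

$$
\max_v T_{\rm mix}(v)=n^{5/4+o(1)}.
$$

*The lower bound holds at one of three pairwise non-adjacent nodes of equal degree.*

For $p=1/2$ this is a statement about almost all networks. Nodes of common degree mix much faster, at a rate determined by that degree.

**Theorem 2.** *Fix $\delta>0$. With high probability, every node with $N_v\ge n^\delta$ satisfies*

$$
T_{\rm mix}(v)=n^{1+o(1)}/N_v .
$$

*If also $|x_v|\ge\log\log n$, then $P_\infty(v,\cdot)$ is within $o(1)$ in $\ell^1$ of*

$$
f\mapsto\frac{2pq}{(d_f-d_v)^2+(2\pi pqN_v)^2}. \tag{1}
$$

A typical node therefore mixes in time $n^{1/2+o(1)}$, and the time grows towards $n$ as the degree becomes rarer. By Eq. (1), a walker started at such an atypical node remains concentrated on nodes of nearly the same degree. The additional factor $n^{1/4}$ in Theorem 1 has a spectral origin.

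**Theorem 3.** *Consider the nonzero eigenvalues $\mu$ of $L$ with $|\mu-np|\ge\sigma\sqrt{\log n}$, counted with multiplicity. With high probability, the smallest gap between them is $n^{-1/4+o(1)}$.*

Here is the intuition; the proofs are in the Supplemental Material. In the units of $L$, the on-site energies are integers and the centered hopping amplitudes are of order one. The golden rule suggests that the walker leaves $v$ at rate $N_v$, which gives the time $n/N_v$ after normalization. It spreads over about $N_v$ values of the degree, as in the Rosenzweig–Porter model, where Lorentzian eigenvector profiles are known [11,12].

This picture ends at $N_v\approx1$. There one finds about $\sqrt n$ levels with spacing of order one. With linear level repulsion, a gap is smaller than $s$ with probability about $s^2$, as for the Gaussian orthogonal ensemble [13]. The smallest gap should then be $n^{-1/4}$, and resolving it takes normalized time $n^{5/4}$.

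Two obstacles stand between this argument and a proof. First, the on-site energies are discrete and are functions of the hopping terms. We therefore prove level repulsion using edge switchings that preserve every degree.

Second, a small gap has to be found, and two nodes have a bare coupling of modulus $p$ or $q$, which splits their levels. Three non-adjacent nodes of equal degree instead have the bare Hamiltonian $p\mathbf 1\mathbf 1^{\mathsf T}$, up to a shift, and this has a double eigenvalue. The rest of the network splits it through the numbers of common neighbours. We vary these numbers and use the sign change of an eigenvector around a loop [14] to force a level crossing.

*Discussion:* Degree fluctuations of vanishing relative size spread the mixing times of the Laplacian walk from $n^{1/2}$ at typical nodes to $n^{5/4}$ at the slowest. The worst case is set by a three-node resonance, and its exponent does not depend on $p$. We have not determined the $n^{o(1)}$ factors, the dependence on $\epsilon\to0$, or the behaviour for $p\to0$. It would also be interesting to find the limit law of the smallest gap in Theorem 3.

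---

# Supplemental Material

## I. Reduction and standard estimates

Let $W_{ij}=(A_{ij}-p)/\sigma$ for $i\ne j$ and $W_{ii}=0$. Put $X=\mathrm{diag}(x_i)$ and $H=X-W$. Then $H\mathbf 1=0$ and

$$
L=\sigma H+np\,(I-\mathbf 1\mathbf 1^{\mathsf T}/n).
$$

Up to a phase, $e^{-itL}e_v$ and $e^{-it\sigma H}e_v$ differ by at most $2/\sqrt n$ for all $t$. **From now on the walk is generated by $H$.** Its times must be multiplied by $\|L\|/\sigma=\Theta(\sqrt n)$ to recover those of the letter. Taking the complement of the network exchanges $p$ with $q$ and $H$ with $-H$, so it suffices to treat the upper spectral tail.

An event holds *with overwhelming probability* (w.o.p.) if its probability exceeds $1-n^{-D}$ for every fixed $D$. We write $Y\prec Y'$ if $|Y|\le n^\alpha Y'$ w.o.p. for every fixed $\alpha>0$. Estimates are made uniform in continuous parameters by nets of polynomial size. A superscript $(Q)$ means that the rows and columns in $Q$ are deleted before any inverse is taken.

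We use the following standard facts, where $w$ denotes a row of $W$.

1. W.o.p. $\|W\|\le3$ [15] and $\max|x_i|\le\frac12\log n$. In particular $\sum x_i^2=\|W\mathbf 1\|^2\le9n$. W.h.p. $\max|x_i|\le\frac32\sqrt{\log n}$.
2. *Hanson–Wright* [16]. For deterministic $F$, with probability at least $1-4e^{-u}$,
$$|w^{\mathsf T}Fw-\operatorname{tr}F/n|\le C(\sqrt u\,\|F\|_{\rm HS}+u\|F\|)/n.$$
This also holds for any vector of independent centered entries with variance $1/n$ and subgaussian norm $O(n^{-1/2})$.
3. *Hypercontractivity* [17]. A vector-valued polynomial $Y(w)$ of bounded degree satisfies $\|Y\|\prec(\mathbb E\|Y\|^2)^{1/2}$.
4. *Matrix Hoeffding* [18]. For deterministic symmetric $Z_j$ of dimension at most $n$, $\|\sum_jw_jZ_j\|\prec n^{-1/2}\|\sum_jZ_j^2\|^{1/2}$.
5. Given the edges among a bounded number of nodes, their degrees are independent. Each takes a value with standardized coordinate $|x|\le\log n$ with probability $(1+o(1))\varphi(x)/\sigma$.

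On the closed upper half-plane define

$$
m_0(\omega)=\int\frac{\varphi(x)\,dx}{x-\omega}=i\int_0^\infty e^{i\omega t-t^2/2}\,dt .
$$

The last formula gives $|m_0|+|m_0'|\le C/(1+|\omega|)$ and $\operatorname{Re}(1-m_0')\ge c$. Hence $\omega\mapsto\omega-m_0(\omega)$ is bi-Lipschitz.

For $z=E+i\eta$ with $\eta\ge0$, let $\omega(z)$ be the solution of $\omega-m_0(\omega)=z$, the subordination function of Ref. [19]. Set

$$
\Gamma=\operatorname{Im}\omega\ge\eta,\qquad g_i=(x_i-\omega)^{-1}.
$$

Taking imaginary parts in the equation for $\omega$ gives

$$
\eta+\pi\varphi(\operatorname{Re}\omega)=\int_0^\Gamma\operatorname{Re}\big(1-m_0'(\operatorname{Re}\omega+it)\big)\,dt,
\qquad\text{so}\qquad \Gamma\asymp\eta+\varphi(E). \tag{S1}
$$

## II. Resolvent estimates for the Laplacian

The local law of Ref. [8] treats the bulk. We need a version in the tails, with errors small compared with $\Gamma$.

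**Lemma 1 (Sums over degrees).** *Fix $\alpha>0$. If $|z|\le2n$ and $\Gamma\ge n^{-1/2+\alpha}$, then uniformly for $|\omega'-\omega|\le\Gamma/2$,*

$$
\frac1n\sum_i\frac1{x_i-\omega'}-m_0(\omega')\prec n^{-1/2}.
$$

*In particular, $n^{-1}\sum_i|g_i|^2=1-\eta/\Gamma+O(n^{-\alpha/2})$ w.o.p.*

**Proof.** Condition on the edges among a bounded set of nodes containing $i$. The usual characteristic-function estimate for the binomial law is

$$
\int_0^{\pi\sigma}|\mathbb Ee^{-itx_i}-e^{-t^2/2}|\,dt=O(n^{-1/2}),
$$

and $e^{i\omega't}$ is negligible for $t>\pi\sigma$. Thus $Y_i=(x_i-\omega')^{-1}-m_0(\omega')$ has conditional mean $O(n^{-1/2})$. Also

$$
\mathbb E|x_i-\omega'|^{-2}\le4\operatorname{Im}\mathbb Eg_i/\Gamma\le C,
$$

so $\mathbb E|Y_i|^r\le C_rn^{(r-2)/2}$ for $r\ge2$.

Expand $\mathbb E|n^{-1}\sum Y_i|^{2k}$ and use conditional independence. An index of multiplicity $r\ge1$ contributes $O(n\cdot n^{-r}\cdot n^{(r-2)/2})=O(n^{-r/2})$. The moment is therefore $O(n^{-k})$. The last assertion follows by taking imaginary parts. ∎

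For a node $v$, let $w$ be its row of $W$ without the diagonal entry, and let $D_w=\mathrm{diag}(w)$. Write $H^{(v)}=H^\circ+D_w$. The matrix $H^\circ$ is independent of $w$. Put

$$
G=(H-z)^{-1},\quad F=(H^\circ-z)^{-1},\quad \theta=(n\eta\Gamma)^{-1/2},\quad\Psi=\theta\Gamma\ge n^{-1/2}.
$$

**Lemma 2 (Local law).** *Fix $\alpha>0$. Uniformly in $v$, $|E|\le\log n$ and $0<\eta\le n$ with $n\eta(\eta+\varphi(E))\ge n^\alpha$,*

$$
|G_{jk}-\delta_{jk}g_j|+|F_{jk}-\delta_{jk}g_j|\prec\Psi|g_jg_k|,
$$

$$
\|Fw\|\prec\sqrt{\Gamma/\eta},\qquad\|G^{(v)}w-Fw\|\prec\theta\sqrt{\Gamma/\eta}.
$$

**Proof.** Let $\Lambda(z)$ be the maximum of $|G_{jk}-\delta_{jk}g_j|/|g_jg_k|$ and of the same ratios for all the matrices $F$. At $\eta=n$, a Neumann series gives $\Lambda=O(1)$. By continuity it suffices to prove $\Lambda(z)\prec\Psi$ on the event that $\Lambda\le\Gamma/10$ along the segment $[z,E+in]$.

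On this event, Lemma 1 and the Ward identity give

$$
|F_{jk}|\le2|g_j|,\qquad\sum_k|F_{jk}|^2\le\frac{2\Gamma|g_j|^2}{\eta},\qquad\sum_j|g_j|^2\le2n,\qquad|F|_{jj}\le\frac{C\log n}{\Gamma}. \tag{S2}
$$

Here $|F|=(F^*F)^{1/2}$, and the last bound uses $|F|_{jj}\le\sqrt2\int_\eta^\infty\operatorname{Im}F_{jj}(E+it)\,dt/t$. Replacing $x_j$ by $x_j-w_j$ changes $g_j$ by a factor $1+o(1)$. After adjusting constants, (S2) is therefore a condition on $H^\circ$ alone, and we may average over $w$.

Let $r_j=|F|^{1/2}e_j$. Then

$$
\Big\|\sum_j(r_jr_j^{\mathsf T})^2\Big\|\le\frac{\max_j|F|_{jj}}{\eta},
$$

so Fact 4 gives $\||F|^{1/2}D_w|F|^{1/2}\|\prec\theta$. Since $F$ is normal, a Neumann series yields

$$
G^{(v)}=|F|^{1/2}\mathcal O|F|^{1/2},\qquad\|\mathcal O\|\le2.
$$

Now expand

$$
G^{(v)}=F-FD_wF+FD_wG^{(v)}D_wF .
$$

Between vectors $a$ and $a'$, the last term is at most $2\|h_a\|\|h_{a'}\|$, where $h_a=|F|^{1/2}D_wFa$. By (S2),

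$$
\mathbb E\|h_{e_j}\|^2=\frac1n\sum_k|F|_{kk}|F_{kj}|^2\prec\frac{|g_j|^2}{n\eta},
$$

$$
\mathbb E\|h_w\|^2\le\frac C{n^2}\Big(\frac1\eta\sum_k|F_{kk}|^2+\sum_{k,l}|F|_{kk}|F_{kl}|^2\Big)\prec\frac1{n\eta}.
$$

Note that $1/(n\eta)=\theta\Psi$. The remaining terms are polynomials in $w$, and (S2) bounds them as follows.

- $(FD_wF)_{jk}$ has variance $O(\Psi^2|g_jg_k|^2)$, and $(Fw)_j$ has variance $O(\Psi^2|g_j|^2)$.
- $(FD_wFw)_j$ is a quadratic form with trace $O(|g_j|\sqrt{n\Gamma/\eta})$ and Hilbert–Schmidt norm $O(|g_j|/\eta)$.
- $w^{\mathsf T}Fw$ is a quadratic form with $\|F\|_{\rm HS}=O(\sqrt{n\Gamma/\eta})$.
- $w^{\mathsf T}FD_wFw$ has coefficient tensor $F_{jk}F_{kl}$. This tensor and its partial traces have Euclidean norm $O(\sqrt n/\eta)$, and its diagonal sum is $O(n)$. The $L^2$ norm of the polynomial is thus $O(1/(n\eta)+n^{-1/2})$.

Fact 3 now gives

$$
G^{(v)}_{jk}-F_{jk}\prec\Psi|g_jg_k|,\qquad(G^{(v)}w)_j\prec\Psi|g_j|,\qquad w^{\mathsf T}G^{(v)}w-\operatorname{tr}F/n\prec\Psi .
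$$

It also gives the two vector bounds in the lemma, since $\|G^{(v)}w-Fw\|\le2\eta^{-1/2}\|h_w\|$.

The Schur formulas

$$
G_{jv}=G_{vv}(G^{(v)}w)_j,\qquad G_{jk}=G^{(v)}_{jk}+G_{vv}(G^{(v)}w)_j(G^{(v)}w)_k
$$

yield the off-diagonal estimate and $G_{jk}-F_{jk}\prec\Psi|g_jg_k|$. With $\omega'=z+\operatorname{tr}G/n$, it follows that

$$
G_{vv}^{-1}=x_v-\omega'+O_\prec(\Psi).
$$

The continuity hypothesis and Lemma 1 give $|\omega'-\omega|\le\Gamma/4$. Averaging over $v$ and using Lemma 1 again, we get $\omega'-m_0(\omega')=z+O_\prec(\Psi)$. The bi-Lipschitz property implies $\omega'-\omega\prec\Psi$, which completes the proof. ∎

**Corollary 3.** *Fix $\alpha>0$. The following hold w.o.p.*

*(a) If $n^{-1/2+\alpha}\le\eta\le1$ and $\varphi\le\eta$ on an interval $I$, then $H$ has at most $Cn\eta(|I|+\eta)$ eigenvalues in $I$.*

*(b) If $n^\alpha(\varphi(x_v)+n^{-1/2})\le\eta\le\sqrt n$, the spectral measure of $e_v$ has mass $1-o(1)$ within distance $\eta$ of some point $x_v+O(1)$.*

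**Proof.** For (a), cover $I$ by intervals of length $\eta$ and use $\operatorname{Im}\operatorname{tr}G\le Cn\eta$. For (b), take $\omega=x_v+i\eta$ and $z=\omega-m_0(\omega)$. The hypothesis forces $|\omega|\to\infty$, so $\operatorname{Im}z=(1-o(1))\eta$. Lemma 2 gives $\operatorname{Im}z\operatorname{Im}G_{vv}(z)=1-o(1)$, which implies the claim. ∎

## III. Mixing from nodes of common degree

We first prove mixing within a narrow energy window. Fix $\delta>0$ and $0<\kappa\le\delta/10$. Take a real $E$ with $\varphi(E)\ge n^{-1/2+\delta}$, evaluate $\Gamma$ and $g_f$ at $E$, and put $\rho_f=\Gamma|g_f|^2/\pi$.

Let $\chi\ge0$ be a Schwartz function with $\int\chi^2=1$ and Fourier transform supported in $[-1,1]$. For $n^{-3\kappa}\Gamma\le\ell\le n^{-\kappa}\Gamma$, define

$$
\chi_E(\lambda)=\ell^{-1/2}\chi\Big(\frac{\lambda-E}\ell\Big),\qquad
P_T^E(v,f)=\frac1T\int_0^T\big|(e^{-itH}\chi_E(H))_{fv}\big|^2dt .
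$$

**Lemma 4 (Mixing at one energy).** *There is $c>0$ such that w.o.p., for all such $E$ and $\ell$, all $v$, and all $T\in[n^\kappa/\ell,\infty]$,*

$$
\sum_f\Big|P_T^E(v,f)-\frac{\rho_v|g_f|^2}n\Big|\le n^{-c}\rho_v . \tag{S3}
$$

**Proof.** Outside the window $|E'-E|\le n^{\kappa/2}\ell$, the function $\chi_E(E'+i\eta)$ with $0\le\eta\le\ell$ is superpolynomially small. Since $\rho_f\ge1/n$, we may ignore that region.

Let $\nu_f$ be the spectral measure of $e_f$ for $H$ or $H^\circ$. Inside the window, for any fixed $\kappa'>0$ and $n^{\kappa'}/(n\Gamma)\le\eta\le\ell$, Lemma 2 gives

$$
\int\frac{\eta\,d\nu_f(\lambda)}{(\lambda-E')^2+\eta^2}=(1+O(n^{-c}))\pi\rho_f,\qquad
\int\chi_E^2\,d\nu_f=(1+O(n^{-c}))\rho_f . \tag{S4}
$$

The second estimate follows from the first by Poisson smoothing at height $\eta=n^{-\kappa}\ell$. This changes $\chi_E^2(\lambda)$ by at most $C\eta/((\lambda-E)^2+\ell^2)$.

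*Step 1: $n^\kappa/\ell\le T\le n^{1-\kappa'}\Gamma$, with $c$ depending on $\kappa'$.* Put $\eta=1/T$. We compare

$$
\psi(t)=e^{-itH}e_v\qquad\text{and}\qquad\tilde\psi(t)=g_ve^{-itH^\circ}w .
$$

Their Laplace transforms are $-iG(z)e_v$ and $-ig_vF(z)w$. Since $Ge_v=G_{vv}(e_v+G^{(v)}w)$, Lemma 2 gives, for $z=E'+i\eta$ in the window,

$$
\|G(z)e_v-g_vF(z)w\|^2\le n^{-c}|g_v|^2\Gamma/\eta .
$$

Applying $\chi_E$ amounts to a convolution in time supported in $[-1/\ell,1/\ell]$. Plancherel's theorem on the line $\operatorname{Im}z=\eta$ therefore gives

$$
\frac1T\int_{1/\ell}^T\|\chi_E(H)\psi-\chi_E(H^\circ)\tilde\psi\|^2dt
\le C\eta\int|\chi_E(z)|^2\|Ge_v-g_vFw\|^2dE'\le Cn^{-c}\rho_v . \tag{S5}
$$

The time average of $|(\chi_E(H^\circ)\tilde\psi)_f|^2$ over $[0,T]$ is $|g_v|^2w^{\mathsf T}\mathcal Q_fw$, with $\mathcal Q_f$ independent of $w$. By (S4), $\operatorname{tr}\mathcal Q_f=(1+O(n^{-c}))\rho_f$ and

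$$
\|\mathcal Q_f\|_{\rm HS}^2=\iint\chi_E^2(\mu)\chi_E^2(\mu')\operatorname{sinc}^2\frac{T(\mu-\mu')}2\,d\nu_f(\mu)\,d\nu_f(\mu')\le\frac{C\rho_f^2}{\ell T}.
$$

By Hanson–Wright, this average is $(1+O(n^{-c}))\rho_v|g_f|^2/n$.

Both filtered vectors have squared norm $O(\rho_v)$, so the times $t<1/\ell$ are negligible. The omitted term $f=v$ is at most $\rho_v/(n\Gamma^2)$. Equation (S5) and Cauchy–Schwarz now prove (S3) in this range.

*Step 2: later times.* We use positivity, in the spirit of Godsil's average mixing matrix [20]. By (S4) and Lemma 1, the total masses in (S3) agree up to $O(n^{-c}\rho_v)$. It suffices to test against real vectors $b$ with $\|b\|_\infty\le2$ and $\sum_fb_f|g_f|^2=0$.

Let $\lambda_k,u_k$ be the eigenvalues and real eigenvectors of $H$. Write $\chi_k=\chi_E(\lambda_k)$ and $\mathsf b_{kl}=\sum_fb_fu_k(f)u_l(f)$. Put $T_0=n^{2\kappa}/\ell\le n^{1-\kappa}\Gamma$.

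Average $\sum_{v,f}b_vb_fP_T^E(v,f)$ over $T\in[0,T_0]$ with density $2T/T_0^2$. Step 1 with $\kappa'=\kappa$ gives, for some $0<c_0\le\kappa$,

$$
\sum_{k,l}\mathsf b_{kl}^2\chi_k\chi_l\operatorname{sinc}^2\frac{T_0(\lambda_k-\lambda_l)}2\le Cn^{-c_0}\sum_v\rho_v\le Cn^{1-c_0}\Gamma . \tag{S6}
$$

Every term on the left is nonnegative.

Let $T_1=n^{1-c_0/2}\Gamma\ge T_0$ and $T\ge n^{c_0/4}T_1$. Convolve the uniform density on $[0,T]$ with a Schwartz probability density of scale $T_1$ whose Fourier transform is supported in $[-1/T_1,1/T_1]$. This changes it by $O(T_1/T)$ in $L^1$. Hence

$$
\Big|\sum_fb_fP_T^E(v,f)\Big|\le\frac{C\rho_vT_1}T+\sum_{|\lambda_k-\lambda_l|\le1/T_1}|u_k(v)u_l(v)\mathsf b_{kl}|\,\chi_k\chi_l .
$$

By (S4), the sum of $u_k(v)^2u_l(v)^2\chi_k\chi_l$ over these pairs is $O(\rho_v^2/T_1)$. Cauchy–Schwarz and (S6) bound the right side by $Cn^{-c_0/4}\rho_v$. The remaining times are covered by Step 1 with $\kappa'=c_0/4$. ∎

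**Proof of Theorem 2.** Let $\ell=n^{-2\kappa}\varphi(x_v)$ and $J=\{E:|E-x_v|\le\log^{1/4}n\}$. On $J$ we have $\varphi(E)=n^{o(1)}\varphi(x_v)$, so Lemma 4 applies with $\delta/2$ in place of $\delta$.

By Plancherel's theorem in $E$, $\int P_T^E\,dE$ is $P_T$ with its time window smoothed on the scale $1/\ell$. The two differ by $O(1/(\ell T))$ in $\ell^1$. Energies outside $J$ carry mass $o(1)$ by Chebyshev's inequality, since $\|(H-x_v)e_v\|\le3$.

Consequently, for all $T\in[n^{3\kappa}/\varphi(x_v),\infty]$, the distribution $P_T(v,\cdot)$ is within $o(1)$ of

$$
\pi_v(f)=\frac1n\int_J\rho_v(E)|g_f(E)|^2\,dE .
$$

As $\kappa$ is arbitrary, the mixing time for $H$ is at most $n^{o(1)}/\varphi(x_v)$.

Conversely, $\pi_v(v)=o(1)$. Corollary 3(b) gives $P_T(v,v)=1-o(1)$ for $T\le n^{-2\alpha}/\varphi(x_v)$, for any small fixed $\alpha$. Multiplying times by $\Theta(\sqrt n)$ proves the first assertion.

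Suppose now that $|x_v|\ge\log\log n$. Put $\Gamma_v=\pi\varphi(x_v)$ and $y=\operatorname{Re}\omega(E)$. For fixed $a$ and $|y-x_v|\le a\Gamma_v$, (S1) gives $\Gamma(E)\sim\Gamma_v$, and also $dy/dE\sim1$. The corresponding part of $\pi_v(f)$ agrees, up to a factor $1+o(1)$, with the same part of

$$
\frac1n\int\frac{\Gamma_v/\pi}{(y-x_v)^2+\Gamma_v^2}\,\frac{dy}{(y-x_f)^2+\Gamma_v^2}=\frac{2/n}{(x_f-x_v)^2+4\Gamma_v^2}.
$$

By Lemma 1, this part has total mass $1-O(1/a)-o(1)$, and the right side has total mass $1+o(1)$. Letting $a\to\infty$ proves Eq. (1). ∎

## IV. The effective Hamiltonian in the tail

From now on $K=n^\delta$, with $\delta<1/1000$ sufficiently small. Exponents $C$ in $K^C$ do not depend on $\delta$. Define the tail

$$
\mathcal T=\{0<E\le2\sqrt{\log n}:\varphi(E)\le K/\sigma\}.
$$

By Fact 5 and factorial moments, w.o.p. each degree with $x\ge\min\mathcal T-12$ occurs at most $K^2$ times. For $E\in\mathcal T$, the set $S=\{i:x_i>E-10\}$ thus has at most $K^2\sigma\log n$ elements.

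For a set $Q$ of nodes, define the rescaled Schur complement

$$
M^Q(\lambda)=\sigma\big[H_{QQ}-\lambda-W_{QQ^c}G^{(Q)}(\lambda)W_{Q^cQ}\big].
$$

For $i\in Q$, write $w_i=W_{Q^cQ}e_i$.

**Lemma 5 (Effective Hamiltonian).** *There is a deterministic Lipschitz function $y(E)$, with $|y(E)-E|\le1/7$, such that the following holds w.o.p. for each $E\in\mathcal T$. Put $\xi_i=\sigma(x_i-y(E))$. Let $K^{20}\le\Delta\le n^{1/4}$, and let $Q$ be any set of at most $n^{1/4}$ nodes containing every $i$ with $|\xi_i|<\Delta$. Then, at energy $E$:*

*(i) $\|G^{(Q)}\|\le C\sigma/\Delta$;*

*(ii) $M^Q_{ij}=\xi_i\delta_{ij}+O(K^{11})$;*

*(iii) $\|G^{(Q)}w_i\|\le C$ for $i\in Q$, and $\|G^{(Q)}e_b\|\le C$ for $b\notin S\cup Q$.*

**Proof.** Truncate the potential by setting $\hat H=\min(X-E,-10)-W$. When $\|W\|\le3$, we have $\hat H\preceq-7$. Let $\phi(\mu)=1/\min(\mu,-7)$ and define

$$
y(E)=E+\mathbb E\operatorname{tr}\phi(\hat H)/n .
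$$

One edge changes $\operatorname{tr}\phi(\hat H)/n$ by $O(n^{-3/2})$. By McDiarmid's inequality, its fluctuation is $\prec n^{-1/2}$.

Write the Schur complement of $\hat H$ onto a set $I$ as

$$
\min(X-E,-10)_{II}-(y-E)+\mathcal E^I .
$$

We claim that, simultaneously for all $1\le|I|\le n^{2/3}$,

$$
\|\mathcal E^I\|\prec\sqrt{|I|/n}+\mathrm{dev}(I),\qquad \mathrm{dev}(I)=\max_j\Big|\sum_{i\in I}W_{ij}\Big|. \tag{S7}
$$

To see this, replace $x_j$ by $x_j-\sum_{i\in I}W_{ij}$ in $\hat H^{(I)}$. The resulting matrix $\hat H'$ is independent of the rows in $I$, and its inverse differs from that of $\hat H^{(I)}$ by at most $\mathrm{dev}(I)$.

For a unit vector $a$, apply Hanson–Wright to $W_{I^cI}a$ and $\phi(\hat H')$, with $u=|I|\log^2n$. Apply Hoeffding's inequality to $a^{\mathsf T}W_{II}a$. The failure probabilities allow a union bound over a $1/4$-net of vectors $a$ and over all $I$. Finally, deleting $I$ changes $\operatorname{tr}\phi$ by $O(|I|)$, by interlacing. This proves (S7).

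Suppose that $I$ consists of all nodes whose $x_i$ lies in an interval above $E-10$. For fixed $j$, defining $I$ by the degrees with $j$ removed changes it by $O(K^2)$ nodes and makes it independent of row $j$. Hence

$$
\mathrm{dev}(I)\prec(\sqrt{|I|}+K^2)/\sqrt n .
$$

Let $U=S\cup Q$. The truncation does not affect nodes outside $U$, so

$$
M^U=\mathrm{diag}(\xi_i)+Y,\qquad Y=\sigma\mathcal E^U .
$$

The preceding bounds give $\sigma\|\mathcal E^U\|^2\le K^3$. Schur complements of $\hat H$ are at most $-7$, so for $I\subset U$ we have $\|\mathcal E^U_{II}-\mathcal E^I\|\le\|\mathcal E^U\|^2$. Applying (S7) to pairs and to $I_r=\{i\in S:|\xi_i|\le r\}$, we obtain

$$
|Y_{ij}|\le K^4,\qquad\|Y_{I_rI_r}\|\le K^4\sqrt r\quad(r\ge1).
$$

Let $J=U\setminus Q$ and $\Xi=\mathrm{diag}(|\xi_j|^{-1/2})_{j\in J}$. Decomposing $J$ into dyadic ranges of $|\xi_j|$ gives

$$
\|\Xi Y_{JJ}\Xi\|\le CK^4\Delta^{-1/2}\log^2n\le\tfrac12 .
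$$

Therefore $(M^U_{JJ})^{-1}=\Xi\,\mathcal O\,\Xi$ with $\|\mathcal O\|\le2$. Block inversion gives (i). For $i\in Q$,

$$
\|\Xi Y_{Ji}\|^2\le K^8\sum_{j\in J}|\xi_j|^{-1}\le K^{11},
$$

which gives (ii).

The vector $G^{(Q)}w_i$ equals $-(M^U_{JJ})^{-1}Y_{Ji}$ on $J$, and this has norm at most one. Its other coordinates are obtained by applying the bounded matrix $G^{(U)}W_{U^cU}$. This proves the first part of (iii).

For the second part, repeat the argument with $Q'=Q\cup\{b\}$. We have

$$
G^{(Q)}e_b=\frac{\sigma\,(e_b+G^{(Q')}w_b)}{M^{Q'}_{bb}},\qquad|M^{Q'}_{bb}|\ge9\sigma. \qquad∎
$$

By the resolvent identity, (i) and the first part of (iii) persist for $\sigma|\lambda-E|\le K^{12}$. So does (ii), with error $O(K^{12})$.

In particular, suppose $R\subset Q$ both satisfy the hypotheses, and $|\xi_j|\ge\Delta'\ge K^{13}|Q|$ on $Q\setminus R$. One more Schur complement gives, for all these $\lambda$,

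$$
\|M^R-M^Q_{RR}\|\le CK^{24}|Q|^2/\Delta' . \tag{S8}
$$

## V. Level repulsion and the upper bound

**Lemma 6 (Level repulsion).** *For $E\in\mathcal T$ and $n^{-0.3}\le s\le1$, the probability that $H$ has at least two eigenvalues within $s/\sigma$ of $E$ is at most $K^Cs^3$.*

**Proof.** *Step 1: reduction to a small matrix.* Let $R=\{i:|\xi_i|<K^{20}\}$ and $k=|R|\le3K^{22}$. Suppose two such eigenvalues exist. For $u$ in the span of their eigenvectors, $r=(H-E)u$ satisfies $\|r\|\le s\|u\|/\sigma$, and

$$
u_{R^c}=G^{(R)}(r_{R^c}+W_{R^cR}u_R),\qquad M^Ru_R=\sigma(r_R+W_{RR^c}G^{(R)}r_{R^c}).
$$

By Lemma 5, $\|u\|\le C\sqrt k\|u_R\|$ and $\|M^Ru_R\|\le Cks\|u_R\|$. Thus $M^R$ has two eigenvalues of modulus at most $Cks$.

As a function of the degree sequence, choose for each $i\in R$ a distinct partner $i'$ with $|x_{i'}|\le\sqrt E$. Let $Q$ consist of $R$ and its partners, and put $Z=M^Q(E)_{RR}$. By (S8), $\|Z-M^R\|\le n^{-0.4}$.

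*Step 2: switchings.* Let $B=\{b\notin Q:|x_b|\le\sqrt E\}$. By Fact 1, $|B|=n-o(n)$. Split the fixed pairs $\{2l-1,2l\}$ into two halves, and keep the pairs contained in $B$.

Call $\beta=\{b,b'\}$ *switchable for $i$* if the edges between $\{i,i'\}$ and $\beta$ form a perfect matching. A sign $\varsigma_{i\beta}$ records which of the two matchings occurs. W.o.p. each $i$ has at least $cn$ switchable pairs in each half.

Condition on everything except these signs. Switching preserves all degrees, so the signs are independent and uniform, and $G^{(Q)}$ is fixed. With $f_\beta=e_b-e_{b'}$,

$$
w_i=w_i^0+\frac1{2\sigma}\sum_\beta\varsigma_{i\beta}f_\beta ,
$$

where $w_i^0$ is fixed and the sum is over the pairs switchable for $i$.

Let $\mathcal P$ be the pairs switchable for $i$ in the first half, and $\mathcal P'$ those switchable for $j$ in the second. Consider

$$
\mathcal G=(f_\beta^{\mathsf T}G^{(Q)}f_{\beta'})_{\beta\in\mathcal P,\,\beta'\in\mathcal P'}.
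$$

Its rows have bounded norm, by Lemma 5(iii). It also has at least $cn$ singular values exceeding $cE^{-2}$, as we now check.

The matrix $G^{(Q)}_{BB}$ differs by a matrix of rank $o(n)$ from

$$
(H_{BB}-E)^{-1}=(X_{BB}-E)^{-1}+E^{-2}(W_{BB}+o(1)),
$$

where the error is in operator norm. The diagonal term does not contribute to $\mathcal G$. The matrix $(f_\beta^{\mathsf T}Wf_{\beta'})$ has norm at most 6. Its squared Hilbert–Schmidt norm is at least $cn$ w.o.p., by a Chernoff bound and a union bound over all linear-size $\mathcal P,\mathcal P'$. The singular-value claim follows.

These properties do not depend on the signs, and we assume them from now on.

*Step 3: the characteristic function.* Let

$$
\Phi(\Theta)=\mathbb E\exp\Big(i\sum_{j\le l}\Theta_{jl}Z_{jl}\Big),
$$

with the expectation over the signs. Choose $i,j$ with $|\Theta_{ij}|=\|\Theta\|_\infty=:t$. Fix all signs except $\varsigma=(\varsigma_{i\beta})_{\beta\in\mathcal P}$ and $\varsigma'=(\varsigma_{j\beta})_{\beta\in\mathcal P'}$. The only part of the phase involving both families is $a\,\varsigma^{\mathsf T}\mathcal G\varsigma'$, with $|a|\asymp t/\sigma$.

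Two applications of Cauchy–Schwarz, as in Götze's decoupling argument [21], give

$$
|\Phi(\Theta)|^4\le\mathbb E\prod_{\beta\in\mathcal P}\cos^2\big(a(\mathcal G\tilde\varsigma)_\beta\big),
$$

where $\tilde\varsigma$ is the difference of two independent copies of $\varsigma'$. Outside an event of probability $e^{-n^{1/7}}$,

$$
\|\mathcal G\tilde\varsigma\|_\infty\le n^{1/10},\qquad\|\mathcal G\tilde\varsigma\|^2\ge cnE^{-4}.
$$

The first bound is Hoeffding's inequality. The second is Hanson–Wright for the projection onto the large singular directions. For $t\le n^{1/3}$ the arguments of all the cosines are then $o(1)$, so the product is at most $e^{-ct^2/E^4}$. Hence

$$
|\Phi(\Theta)|\le e^{-K^{49}}\qquad\text{for }t_0:=K^{25}\le\|\Theta\|_\infty\le n^{1/3}. \tag{S9}
$$

*Step 4: comparison with independent entries.* The space of symmetric $k\times k$ matrices has dimension $k'\le k^2\le9K^{44}$. Let $V$ be a symmetric matrix with independent entries on and above the diagonal, each having a fixed Schwartz density with Fourier transform supported in $[-1,1]$. W.o.p. $\|n^{-1/3}V\|\le n^{-0.3}$. Let $f$ be the conditional density of $Z+n^{-1/3}V$.

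Put $h=1/(t_0k)$, and let $\mathcal L$ be the law with density $e^{-|x|/h}/(2h)$. Take a smooth compactly supported cutoff $0\le\zeta\le1$ equal to one on $[-1,1]$. Let $\mu$ be the signed measure with Fourier transform $1+h^2t^2\zeta(t/t_0)$. By scaling, its total variation is at most $1+C/k^2$.

The transform of $\mu*\mathcal L$ lies in $[0,1]$ and equals one on $[-t_0,t_0]$. Thus (S9) implies

$$
\|f-f*\mu^{\otimes k'}*\mathcal L^{\otimes k'}\|_\infty\le n^{k'}e^{-K^{49}},\qquad\|f*\mu^{\otimes k'}\|_1\le C .
$$

The entries of $Z+n^{-1/3}V$ are $O(n^2)$ w.o.p., and the first error is negligible when integrated over that box. It remains to bound the probability of two eigenvalues in $[-s',s']$, where $s'=Cks$, for a matrix $M$ whose independent entries have densities at most $1/(2h)$.

For this we use a $2\times2$ Schur complement, as in Minami's estimate [22]. By Cauchy–Binet, the two eigenvectors have a $2\times2$ minor of modulus at least $1/k$, say in coordinates $i,j$. The corresponding block of $\operatorname{Im}(M-is')^{-1}$ is at least $1/(2k^2s')$. The inverse of the resolvent block therefore has norm at most $2k^2s'$.

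This confines each of $M_{ii},M_{ij},M_{jj}$ to an interval of length $4k^2s'$ determined by the other entries of $M$. Summing over $i,j$ gives probability at most $Ck^8(s'/h)^3\le K^Cs^3$. ∎

Apply Lemma 6 on a grid of spacing $s/\sigma$. For $n^{-0.3}\le s\le1/2$, the expected number of grid points in $\mathcal T$ having two eigenvalues within $2s/\sigma$ is at most

$$
\sigma K^Cs^2 . \tag{S10}
$$

In particular, w.h.p.

$$
\text{all gaps of }H\text{ in }\pm\mathcal T\text{ exceed }\Delta_{\min}:=n^{-1/4}K^{-C}/\sigma . \tag{S11}
$$

As $\delta$ is arbitrary, this proves the lower bound on the gap in Theorem 3.

**Proof of the upper bound in Theorem 1.** Nodes with $\varphi(x_v)\ge K^{1/2}/\sigma$ are covered by Theorem 2. For any other node, apply Corollary 3 with $\eta=K/\sigma$. Up to an error $o(1)$, the vector $e_v$ is a combination $\sum_kc_ku_k$ of $O(K^2)$ eigenvectors with eigenvalues in $\pm\mathcal T$.

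Integrating the oscillating terms, as in Refs. [4,5], gives

$$
D_v(T)\le o(1)+\sum_{k\ne l}\frac{2|c_kc_l|}{T|\lambda_k-\lambda_l|}\le o(1)+\frac{CK^2}{T\Delta_{\min}} .
$$

The mixing time for $H$ is thus at most $n^{3/4}K^C$. Multiply by $\Theta(\sqrt n)$ and let $\delta\to0$. ∎

## VI. Slow triplets and the lower bound

Fix a small $\gamma>0$. Choose $\delta$ so small that every power of $K$ below is at most $n^{\gamma/10}$. Define $y_0>0$ by $\varphi(y_0)=n^{-1/2-2\gamma}$.

A degree $d$ is *admissible* if it is a multiple of $\lceil n^{7\gamma}\rceil$ and its standardized value $x(d)$ lies in $[y_0,y_0+1]$. A *triplet* $\tau$ is a set of three pairwise non-adjacent nodes with a common admissible degree $d_\tau$, such that every other degree differs from $d_\tau$ by at least $n^\gamma$. It is *balanced* if

$$
\Big|\sum_{i\ne j\in\tau}w_i\cdot w_j\Big|\le\sigma^{-1}\log^{1/4}n .
$$

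**Lemma 7.** *W.h.p. there are at least $n^{1/2-13\gamma-o(1)}$ balanced triplets.*

**Proof.** Let $\mathcal X$ count the pairwise non-adjacent triples with a common admissible degree. By Fact 5, $\mathbb E\mathcal X=n^{1/2-13\gamma+o(1)}$. Disjoint pairs of triples contribute $(1+o(1))(\mathbb E\mathcal X)^2$ to the second moment, and overlapping pairs contribute $O(\mathbb E\mathcal X)$. So $\mathcal X\sim\mathbb E\mathcal X$ w.h.p.

The expected number of these triples having a fourth node within $n^\gamma$ in degree is $O(n^{-\gamma}\mathbb E\mathcal X)$. Given that a triple is counted with degree $d$, its neighbourhoods are independent uniform $d$-sets. Then $w_i\cdot w_j$ has mean $O(\log n/n)$ and variance $O(1/n)$. Chebyshev's inequality shows that the expected number of unbalanced triples is $o(\mathbb E\mathcal X)$. ∎

For a triplet, choose $E$, depending only on $d_\tau$, with $y(E)=x(d_\tau)$. Then $\xi_j=d_j-d_\tau$, and Lemma 5 applies with $Q=\tau$ and $\Delta=n^\gamma$. We call $\sigma|\lambda-E|\le K^{12}$ the *window* of $\tau$.

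**Lemma 8 (Hamiltonian of a triplet).** *W.o.p., for every triplet and every $\lambda$ in its window, $\|G^{(\tau)}(\lambda)w_i\|=o(1)$ and*

$$
M^\tau(\lambda)=c(\lambda)I+p\mathbf 1\mathbf 1^{\mathsf T}+\frac\sigma E\,(w_i\cdot w_j)_{i,j\in\tau}+o(1),
$$

*where $c(\lambda)$ is a scalar depending on the network.*

**Proof.** Write $H^{(\tau)}=H^\circ+\sum_{i\in\tau}D_{w_i}$, so that $H^\circ$ is independent of the three rows. Put $F=(H^\circ-\lambda)^{-1}$. The diagonal perturbation has norm at most $3/\sigma$, so Lemma 5 gives $\|F\|\le C\sigma n^{-\gamma}$. We claim that

$$
\|F+E^{-1}I\|_{\rm HS}^2\le CnE^{-4}.
$$

Split the eigenvalues $\mu$ of $H^\circ$ into three groups. Corollary 3(a) applies to them by interlacing.

- Those with $\mu\le E/2$ contribute at most $CE^{-4}\sum(\mu^2+1)\le CnE^{-4}$.
- Those with $\mu>E/2$ and $|\mu-E|\ge1$ contribute $O(1)$ each. Taking $\eta=n^{-1/10}$ shows that there are $O(n^{0.9}\log n)$ of them.
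- For the rest, taking $\eta=K/\sigma$ shows that $O(K\sigma r)$ lie within distance $r\ge K/\sigma$ of $E$. None is closer than $cn^\gamma/\sigma$, so they contribute $O(Kn^{1-\gamma})$.

This proves the claim. Both norm bounds are conditions on $H^\circ$ alone.

For each fixed triple and degree, apply Hanson–Wright to the unconditioned rows, with $u=\log^{3/2}n$. W.o.p. on the event that the norm bounds hold,

$$
w_i^{\mathsf T}(F+E^{-1}I)w_j=\frac{\delta_{ij}}n\operatorname{tr}(F+E^{-1}I)+o(1/\sigma),\qquad\|Fw_i\|\le C/E .
$$

Restoring the diagonal perturbation changes $w_i^{\mathsf T}Fw_j$ by $O(\sigma^{-1}E^{-2})$ and preserves the second bound. Finally, $\sigma H_{ij}=p$ for distinct $i,j\in\tau$. A union bound over triples and degrees finishes the proof. ∎

In the window we have

$$
-\,dM^\tau/d\lambda=\sigma(I+o(1))\succeq\sigma I,\qquad\|M^\tau(E)\|=O(K^{11}).
$$

So $H$ has exactly three eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$ there. They are the zeros of the ordered eigenvalues of $M^\tau$, and their eigenvectors have mass $1-o(1)$ on $\tau$. Define

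$$
\mathrm{gap}(\tau)=\sigma(\lambda_2-\lambda_1),\qquad\mathrm{top}(\tau)=\sigma(\lambda_3-\lambda_2).
$$

A uniform change of size $\alpha$ in $M^\tau$ moves each $\sigma\lambda_j$ by at most $\alpha$.

Put $s=n^{-1/4+8\gamma}$. Call a triplet *slow* if $\mathrm{gap}\le2s$ and $\mathrm{top}\ge p$. Call it *very slow* if $\mathrm{gap}\le s$ and $\mathrm{top}\ge2p$.

Let $\mathsf G$ be the network and $\tau$ a set of three nodes. If $\tau$ is a triplet, obtain $\mathsf G^\tau$ by uniformly resampling the edges between $\tau$ and its complement, subject to preserving every degree. Otherwise let $\mathsf G^\tau=\mathsf G$. Resampling preserves the set of triplets, and $\mathsf G^\tau$ again has law $G(n,p)$.

Call a network *good* if it satisfies all the w.o.p. estimates above at the admissible energies. By Markov's inequality, w.h.p.

$$
\mathbb P(\mathsf G^\tau\text{ is not good}\mid\mathsf G)\le n^{-10}\quad\text{for every }\tau . \tag{S12}
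$$

**Lemma 9 (Producing a crossing).** *W.h.p., every balanced triplet $\tau$ is very slow in $\mathsf G^\tau$ with conditional probability at least $s^2n^{-\gamma}$.*

**Proof.** Label the nodes of $\tau$ by $1,2,3$. An outside node is *single* or *double* if it has one or two neighbours in $\tau$. Resampling preserves these classes. Their sizes $n_*$ and $\bar n_*$ are at least $cn$ w.o.p.

Let $n_i$ count the singles adjacent to $i$, and $\bar n_i$ the doubles not adjacent to $i$. Equality of the three degrees means that

$$
n_i-n_*/3=\bar n_i-\bar n_*/3=:a_i .
$$

The vector $a$ ranges over a translated triangular lattice in the plane $\sum_ia_i=0$. Its probability is proportional to a product of two multinomial probabilities. By Stirling's formula it is at least $cn^{-1}e^{-C|a|^2/n}$ for $|a|\le2r\sigma E$. Choose the constant $r>0$ small enough that this exceeds $n^{-1-\gamma/10}$.

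Independently of $a$, order the singles and the doubles uniformly at random. Assign consecutive blocks of sizes $n_i$ and $\bar n_i$ to the label $i$. This defines networks $\mathsf G_a$, and choosing $a$ with its law produces $\mathsf G^\tau$.

With probability $1-o(1)$ over the orderings, two things hold in the disc $|a|\le2r\sigma E$.

- Every $\mathsf G_a$ is good. This follows from (S12) and the lower bound on the probability of $a$.
- No node of $S$ changes its assignment as $a$ varies. Indeed, only $O(\sigma E)$ positions change, while Markov's inequality shows that w.h.p. at most $n^{1/2-\gamma}$ nodes have $x_j>y_0-11$.

Networks at neighbouring lattice points differ only in edges between $\tau$ and $O(1)$ nodes outside $S$. Let $Q$ consist of $\tau$ and these nodes. Then $M^Q_{\tau\tau}$ is the same for both networks. By (S8), their matrices $M^\tau$ differ by at most $K^{25}/\sigma$ throughout the window.

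For $\{i,j,k\}=\{1,2,3\}$, the number of common neighbours of $j$ and $k$ is $a_i$ plus a constant. Balance and Lemma 8 therefore give

$$
M_a^\tau(\lambda)=c_a(\lambda)I+p\mathbf 1\mathbf 1^{\mathsf T}+\frac1{\sigma E}
\begin{pmatrix}0&a_3&a_2\\a_3&0&a_1\\a_2&a_1&0\end{pmatrix}+o(1). \tag{S13}
$$

Interpolate $M_a^\tau$ linearly on the lattice triangles. Equation (S13) and monotonicity in $\lambda$ persist. The zero $\lambda_1(a)$ of the lowest eigenvalue is continuous in $a$.

Suppose that the kernel of $M_a^\tau(\lambda_1(a))$ were one-dimensional throughout the disc $|a|\le r\sigma E$. It would then have a continuous real unit section.

On $\mathbf 1^\perp$, take the unit vector with coordinates $\sqrt{2/3}\cos(\vartheta+2\pi j/3)$. The displayed matrix in (S13) has quadratic form

$$
\frac23\sum_ja_j\cos(2\vartheta+4\pi j/3)
$$

on this vector. Its minimizing direction turns through $\pi$ as $a$ goes once around the boundary of the disc. For small $r$, perturbation theory places the kernel within angle $O(r)+o(1)$ of that direction. The section must change sign around the boundary, a contradiction.

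Hence $\lambda_1=\lambda_2$ at some point $a^*$ of the disc. At every lattice point within distance $sn^{1/2-\gamma/4}$ of $a^*$, the bound for neighbouring points gives $\mathrm{gap}\le s$. Equation (S13) gives $\mathrm{top}\ge3p-O(r)-o(1)\ge2p$.

There are at least $cs^2n^{1-\gamma/2}$ such points, each of probability at least $n^{-1-\gamma/10}$. ∎

**Lemma 10.** *W.h.p. there is a slow triplet.*

**Proof.** Let $\tau\ne\tau'$ be triplets, and suppose $\mathsf G$ and $\mathsf G^\tau$ are good. Resampling $\tau$ leaves $M^{\tau\cup\tau'}_{\tau'\tau'}$ unchanged. By (S8), it changes $\mathrm{gap}(\tau')$ and $\mathrm{top}(\tau')$ by at most $K^{25}/|d_\tau-d_{\tau'}|$.

Call $\tau$ *quiet* if every other triplet satisfies

$$
\mathrm{gap}(\tau')>2K^{25}/|d_\tau-d_{\tau'}| .
$$

If $\tau$ is quiet, any other triplet that is very slow in $\mathsf G^\tau$ was already slow in $\mathsf G$.

A triplet with gap in $(g/2,g]$ prevents at most $CK^{25}/(gn^{7\gamma})$ others from being quiet. It prevents none if $g>4K^{25}n^{-7\gamma}$. The windows of distinct triplets are well separated, so (S10) bounds the expected number of triplets with gap at most $g$. By (S11), we may restrict to $g\ge n^{-0.3}$.

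Summing over dyadic $g$ and using Markov's inequality, w.h.p. at most $\sigma K^Cn^{-14\gamma}$ triplets are not quiet. By Lemma 7, at least $n^{1/2-13\gamma-o(1)}$ triplets are both balanced and quiet.

Let $\Omega$ be the event that all these typical properties hold but there is no slow triplet. Since each $\mathsf G^\tau$ has law $G(n,p)$,

$$
1\ge\sum_\tau\mathbb P(\tau\text{ is the only very slow triplet of }\mathsf G^\tau).
$$

By Lemma 9 and (S12), the right side is at least

$$
\mathbb P(\Omega)\,n^{1/2-13\gamma-o(1)}s^2n^{-\gamma}=\mathbb P(\Omega)\,n^{2\gamma-o(1)} .
$$

Thus $\mathbb P(\Omega)\to0$. ∎

**Completion of the proofs of Theorems 1 and 3.** The eigenvalues of a slow triplet exceed $\sqrt{\log n}$. They give a gap of $L$ of size at most $2n^{-1/4+8\gamma}$. As $\gamma$ is arbitrary, Theorem 3 follows. By (S11), this gap is nonzero.

The matrix $M^\tau(\lambda_1)$ has two eigenvalues that are $o(1)$ and a third that is at least $p$. By Lemma 8, its diagonal entries agree up to $o(1)$. Its top eigenvector therefore has entries $\pm1/\sqrt3+o(1)$.

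The restrictions of $u_1$ and $u_2$ to $\tau$ form, up to $o(1)$, an orthonormal basis of the plane orthogonal to that vector. Hence, for some $\vartheta$,

$$
2u_1(j)^2u_2(j)^2=\tfrac29\sin^2(2\vartheta+4\pi j/3)+o(1),\qquad j=1,2,3 .
$$

At one of the three nodes, say $v$, this is at least $1/6-o(1)$.

Take $T=n^{3/4-9\gamma}$. Then $T(\lambda_2-\lambda_1)\to0$ and $T(\lambda_3-\lambda_2)\to\infty$. The three eigenvectors carry all but $o(1)$ of $e_v$, so

$$
P_T(v,v)=\big(u_1(v)^2+u_2(v)^2\big)^2+u_3(v)^4+o(1),
$$

$$
P_\infty(v,v)=u_1(v)^4+u_2(v)^4+u_3(v)^4+o(1).
$$

It follows that

$$
D_v(T)\ge2|P_T(v,v)-P_\infty(v,v)|\ge\tfrac13-o(1)>\epsilon .
$$

In the units of $\bar L$, we obtain $T_{\rm mix}(v)\ge cn^{5/4-9\gamma}$. Letting $\gamma\to0$ completes the proof of Theorem 1. ∎

## References

[1] E. Farhi and S. Gutmann, Phys. Rev. A **58**, 915 (1998).

[2] A. M. Childs and J. Goldstone, Phys. Rev. A **70**, 022314 (2004).

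[3] T. G. Wong, L. Tarrataca and N. Nahimov, *Laplacian versus adjacency matrix in quantum walk search*, arXiv:1512.05554.

[4] D. Aharonov, A. Ambainis, J. Kempe and U. Vazirani, *Quantum walks on graphs*, STOC 2001.

[5] S. Chakraborty, K. Luh and J. Roland, *How fast do quantum walks mix?*, Phys. Rev. Lett. **124**, 050501 (2020); see also arXiv:1904.11895.

[6] X.-P. Xu and F. Liu, arXiv:0801.4115.

[7] W. Bryc, A. Dembo and T. Jiang, Ann. Probab. **34**, 1 (2006).

[8] J. Huang and B. Landon, *Spectral statistics of sparse Erdős–Rényi graph Laplacians*, arXiv:1510.06390.

[9] A. Campbell, K. Luh and S. O'Rourke, with an appendix by S. Arenas-Velilla and V. Pérez-Abreu, *Extreme eigenvalues of Laplacian random matrices with Gaussian entries*, arXiv:2211.17175.

[10] N. Christoffersen, K. Luh, H. H. Nguyen and J. Wang, *Eigenvalue gaps of the Laplacian of random graphs*, arXiv:2501.00234.

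[11] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[12] P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019); L. Benigni, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2822 (2020).

[13] R. Feng, G. Tian and D. Wei, *Small gaps of GOE*, Geom. Funct. Anal. **29**, 1794 (2019).

[14] H. C. Longuet-Higgins, Proc. R. Soc. Lond. A **344**, 147 (1975).

[15] V. H. Vu, Combinatorica **27**, 721 (2007).

[16] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).

[17] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[18] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[19] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[20] C. Godsil, *Average mixing of continuous quantum walks*, arXiv:1103.2578.

[21] F. Götze, Z. Wahrsch. Verw. Gebiete **50**, 333 (1979).

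[22] N. Minami, Commun. Math. Phys. **177**, 709 (1996).
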